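# Two sharp shot thresholds in learning to classify entanglement from Haar-random shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must distinguish product states from maximally entangled states of two $d$-dimensional systems, without knowing how the Hilbert space factorizes. Each training state is measured $S$ times, each time in a fresh Haar-random basis. The test state is known exactly, and post-processing is unrestricted. For large $d$ we find the necessary and sufficient number of training states, up to constant factors, for every $S\ge2$ outside arbitrarily narrow relative windows around two thresholds. It is $\Theta(d^8/S^2)$ below $S=\alpha_cd$, where $\alpha_c\approx9.56$ has an explicit formula. It is $\Theta(d^4/S)$ from there to $S=d^2$, and $\Theta(1)$ beyond. Thus a small relative increase in the number of shots reduces the required data by a factor of order $d^3$ at the first threshold and $d^2$ at the second.

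*Introduction:*— Can a large training set compensate for measuring each example only a few times? Banchi, Pereira and Zamboni [1] studied this question, within the framework of Ref. [2], for the classification of separable and maximally entangled states. With $S$ swap tests per pair of states, their estimator succeeds with

$$N=\mathcal O\big((1+d^4/S)^2\big)\tag{1}$$

examples per class. They also proposed measuring each example separately and learning from its classical shadow [3]. They tested this approach numerically, using the overlap estimator of Ref. [4], and left its error scaling open.

Here we determine the optimal scaling for standard Haar-random shadows, in which the unitary is redrawn for every shot. The lower bounds hold for all post-processing of the outcomes. Equation (1) turns out to be optimal when shots are scarce, and it stops being optimal abruptly.

Related results concern different tasks. Ref. [5] constructs a learning problem that is hard for protocols that measure first. Ref. [6] relates the concentration of quantum kernels to their shot cost. For a known factorization, product testing with the best single-copy measurements takes $\Theta(\sqrt d)$ copies [7]. A threshold at one measurement per dimension is familiar from the estimation of a single vector [8,9]. We show that such a threshold persists when a large training set is processed jointly. Our first threshold comes from a replica-symmetric formula of the kind known for generalized linear models [10]. The proofs adapt the Hamilton–Jacobi method [11] and conditional second-moment arguments [12].

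*Problem definition:*— Let $D=d^2$. As in Ref. [1], the two classes are the distributions $\mu_+$ and $\mu_-$ of

$$(U_A\otimes U_B)|00\rangle,\qquad (U_A\otimes U_B)\,d^{-1/2}\sum_i|ii\rangle,$$

with independent Haar-random $U_A,U_B$. Write $t(\psi,\psi')=|\langle\psi|\psi'\rangle|^2$.

A *shot* measures one copy of $\psi$ in an independent Haar-random basis of $\mathbb C^D$ and returns the observed basis vector. A *record* $v=(v_1,\dots,v_S)$ of $S$ shots has density

$$\ell_\psi(v)=\prod_{s=1}^S D\,t(v_s,\psi)$$

with respect to the uniform measure $u$. The unobserved basis vectors carry no further information. A record from class $y$ has density $L_y=\mathbb E_{\psi\sim\mu_y}\ell_\psi$.

*Learning formulation:*— We model ignorance of the factorization by rotating all states with one unknown $W\in U(D)$. The learner receives labelled records of $N$ independent states from each class. It must label an independent test state $\varphi$, which is equally likely to come from either class.

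Let $N_{\rm ex}$ be the least $N$ for which some rule has error at most $1/10$ for every $W$, given an exact classical description of $|\varphi\rangle\langle\varphi|$. Define $N_{\rm sh}$ in the same way when only an $S$-shot record of $\varphi$ is given. Such a record can be simulated from the description, so $N_{\rm ex}\le N_{\rm sh}$.

A rule that uses only inner products has the same error for every $W$. Our lower bounds therefore apply already at $W=\mathbb 1$ to kernel methods built on overlaps of these shadows.

*Learning with shadow measurements:*— For an exponential random variable $X$ of mean one, define

$$F(Q)=\mathbb E\big[(1-Q+QX)\log(1-Q+QX)\big],\qquad 
\alpha_c=\min_{0<q<1}\frac{-2q-2\log(1-q)}{F(q^2)}.$$

Numerically $\alpha_c\approx9.56$. The proofs do not use this value.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $d$, with constants depending only on $\varepsilon$,*

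$$N_{\rm ex}=\begin{cases}\Theta(d^8/S^2),&2\le S\le(\alpha_c-\varepsilon)d,\\[2pt]
\Theta(d^4/S),&(\alpha_c+\varepsilon)d\le S\le(1-\varepsilon)d^2,\\[2pt]
\Theta(1),&S\ge(1+\varepsilon)d^2.\end{cases}$$

*In the last two ranges $N_{\rm sh}$ has the same order. In the first range $N_{\rm sh}=\infty$.*

The required training set falls from order $d^6$ to order $d^3$ across the first threshold. It falls from order $d^2$ to a constant across the second. Appendices C and D prove the lower bounds, and Appendix E gives matching learners.

*Understanding the thresholds:*— The first threshold is where a single record starts to reveal product structure to someone who knows $W$. Let $\Lambda(S)=\mathbb E_u[L_+\log L_+]$.

**Theorem 2.** *For every $\alpha>0$,*

$$\lim_{d\to\infty}\frac{\Lambda(\lfloor\alpha d\rfloor)}d=\Lambda_\infty(\alpha):=\max_{0\le q<1}\big[\alpha F(q^2)+2q+2\log(1-q)\big].$$

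*For known $W$ and fixed $\varepsilon>0$, the least error in classifying one record tends to $1/2$ if $S\le(\alpha_c-\varepsilon)d$, and to $0$ if $S\ge(\alpha_c+\varepsilon)d$.*

Above this threshold the learner can fit the $d^4$ parameters of $W$ well enough to classify, using $\mathcal O(d^4)$ shots in total. The next theorem shows that this total cannot be reduced until $S$ approaches $D$. It assumes only that the two-copy kernel is concentrated.

**Theorem 3.** *Let $\mu_\pm$ be any distributions of unit vectors in $\mathbb C^D$ such that $\mathbb E\,t(\psi,\psi')^2\le C_0/D^2$ for independent vectors from the same or different classes. For $\varepsilon,\delta\in(0,1)$ there is $c=c(\varepsilon,\delta,C_0)>0$ with the following property for large $D$. If*

$$1\le S\le(1-\varepsilon)D,\qquad NS\le cD^2,$$

*then every rule has error at least $1/2-\delta$, averaged over Haar-random $W$. This holds even if the rule is given the exact test state and the unrotated training vectors.*

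*Discussion:*— For Haar-random shadows, the exchange rate between data and shots is discontinuous in the large-$d$ limit. The kernel estimator of Appendix E is optimal below $\alpha_cd$ shots. Just above that point, other processing of the same outcomes improves on Eq. (1) by a factor of order $d^3$.

Our learner for the middle range is not computationally efficient. The theorems also do not cover adaptive measurements, or the variant simulated in Ref. [1], which reuses unitaries across shots and states.

## Appendix A: Averages over the unitary group

Throughout, $d$ is large. The positive constants $c,C$ may change from line to line and may depend on $\varepsilon$ and $C_0$. We write $(x)_k=x(x+1)\cdots(x+k-1)$.

Let $\mu_0$ be the uniform distribution of unit vectors, and let $\mathbb E_0$ average over the overlap $t$ of two independent such vectors. Put $Z=L_0$ and $d\nu=Z\,du$. The function $Z$ is invariant under a common rotation of all shots. Direct integration gives

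$$\mathbb E_u[\ell_\psi\ell_{\psi'}]=\kappa_0(t):=(1+\tau)^S\le e^{St},\qquad \tau=\frac{Dt-1}{D+1}.\tag{A1}$$

We use standard harmonic analysis on projective space. Functions of $|\psi\rangle\langle\psi|$ decompose into irreducible spaces $\mathcal H_k$ of highest weight $(k,0,\dots,0,-k)$ and dimension $n_k\le D^{2k}$. The reproducing kernel of $\mathcal H_k$ is $n_kP_k(t)$, where

$$P_k(t)=\frac{(-1)^kk!}{(D-1)_k}\,{}_2F_1(-k,k+D-1;1;t),\qquad P_k(1)=1.$$

For fixed $k$, the coefficient of $t^j$ in $P_k$ is $\mathcal O(D^{j-k})$. If $\psi'$ is uniform subject to $t(\psi',\psi)=r$, the Funk–Hecke formula gives

$$\mathbb E\,P_k(t(\psi',x))=P_k(r)P_k(t(\psi,x)).\tag{A2}$$

Write $\hat\kappa(k)=\mathbb E_0[\kappa P_k]$. A kernel $\kappa(t)$ is positive semidefinite exactly when all these coefficients are nonnegative. The moments are

$$\mathbb E_0[t^nP_k]=\frac{n!^2}{(n-k)!\,(D)_{n+k}}\quad(n\ge k),\tag{A3}$$

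and they vanish for $n<k$. For $\beta=D\theta/(1+\theta)$ it follows that

$$\mathbb E_0[e^{\beta t}P_k]=(1+\theta)\,k!\,(\theta/D)^k\;\mathbb E\frac{D^{n+k}}{(D)_{n+k}}.$$

Here $n$ has weights proportional to $\binom nk(\beta/D)^n$, so $n+1$ is a sum of $k+1$ geometric variables of mean $1+\theta$. Set $m_\theta=\mathbb E_0e^{\beta t}$ and $\gamma_\theta=e^{\beta t}/m_\theta$. Since $e^{-j(j-1)/2D}\le D^j/(D)_j\le1$, Jensen's inequality yields

$$(1+\theta)e^{-\theta^2/D}\le m_\theta\le1+\theta,\qquad
\hat\gamma_\theta(k)\ge\tfrac12k!(\theta/D)^k\quad\text{for }k,\theta\le\log^2D.\tag{A4}$$

The Taylor coefficients of $\kappa_0$ are at most those of $e^{St}$. Hence, for $\sigma=S/D<1$,

$$\hat\kappa_0(k)\le\mathbb E_0[e^{St}P_k]\le\frac{k!\,(\sigma/D)^k}{(1-\sigma)^{k+1}}.\tag{A5}$$

**Lemma 1.** *For Haar-random $V\in U(m)$ and any matrix $A$,*

$$\mathbb E|\mathrm{Tr}AV|^{2n}\le n!\,(\|A\|_F^2/m)^n,\qquad \mathbb E\,e^{2\mathrm{Re}\,\mathrm{Tr}AV}\le e^{\|A\|_F^2/m}.$$

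*Proof.* Take $\|A\|_F=1$. Let $f_\lambda$ be the dimension of the symmetric-group representation $\lambda$. Schur orthogonality and the hook-content formula give the known expansion (see, e.g., Ref. [13])

$$\mathbb E|\mathrm{Tr}AV|^{2n}=\sum_\lambda f_\lambda^2\frac{s_\lambda(A^\dagger A)}{s_\lambda(\mathbb 1)}=n!\;\mathbb E_\lambda\prod_{(i,j)\in\lambda}\frac1{m+j-i}.$$

The sum is over partitions of $n$ with at most $m$ rows. The last average uses the Schur–Weyl distribution $f_\lambda s_\lambda(A^\dagger A)$.

O'Donnell and Wright [14, Theorem 1.11] proved that if one spectrum majorizes another, their Schur–Weyl distributions can be coupled so that the first diagram always dominates the second. Moving a box to an earlier row decreases the product above. The moment is therefore largest for the flat spectrum, where it equals $m^{-n}\sum f_\lambda^2\le n!/m^n$. The second claim follows from $\mathbb E e^{2\mathrm{Re\,Tr}AV}=\sum_n\mathbb E|\mathrm{Tr}AV|^{2n}/n!^2$. ∎

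For every unit vector $x$, all three ensembles have $\mathbb E\,t(\psi,x)=1/D$, and

$$\mathbb E\,t(\psi,x)^n\le\begin{cases}n!/D^n,&\psi\sim\mu_-\text{ or }\mu_0,\\ n!^2/D^n,&\psi\sim\mu_+.\end{cases}\tag{A6}$$

The first line follows from Lemma 1. For the second, the average $n$-copy product state is a normalized projector of rank $\binom{d+n-1}n^2$. In particular, the entanglement problem satisfies the hypothesis of Theorem 3 with $C_0=4$.

## Appendix B: Information in a single record

Here $\psi=a\otimes b\sim\mu_+$, and the data are generated from $\psi$.

### 1. Concentration

Adding a shot $v$ multiplies the likelihood by $Y=D\langle v|\rho|v\rangle$, where $\rho$ is the posterior mean of $|\psi\rangle\langle\psi|$. For fixed $\rho$ and $\psi$ we have $\mathbb EY\le2$ and $\mathbb EY^{-1/2}\le C$. To see the second bound, reduce by convexity to $\rho=|x\rangle\langle x|$. Then apply Hölder's inequality, using that $\mathbb E_u(Dt(v,\psi))^3$ and $\mathbb E_u(Dt(v,x))^{-3/4}$ are bounded.

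Given $\psi$, the shots are independent, and by symmetry the law of $\log L_+$ does not depend on $\psi$. Removing one shot at a time shows that its martingale differences have bounded conditional exponential moments. Bernstein's inequality gives

$$\Pr\big(|\log L_+-\Lambda(S)|\ge x\big)\le2e^{-c\min(x^2/S,\,x)}.\tag{B1}$$

Put $F_D(\rho)=\mathbb E_u[Y\log Y]$. Then $\Lambda(S+1)-\Lambda(S)=\mathbb EF_D(\rho)\in[0,1]$. For any density matrix $\rho$ and any vector $m$ with $\|m\|\le1$,

$$|F_D(\rho)-F(\|m\|^2)|\le C\big(\|\rho-mm^\dagger\|_F+D^{-1/2}\big)^{1/2}.\tag{B2}$$

Indeed, write $v=g/\|g\|$ with $g$ standard complex Gaussian. The $L^2$ distance between $Y$ and $1-\|m\|^2+|\langle g|m\rangle|^2$ is at most $\|\rho-mm^\dagger\|_F+\sqrt{2/D}$. Now use $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$.

The function $F$ satisfies $F(0)=F'(0)=0$, $F'(1)=1$ and $F''\ge c$. If $\rho\ge mm^\dagger$, then uniformly

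$$F_D(\rho)\ge F(\|m\|^2)-o(1).\tag{B3}$$

To prove this, average $\rho$ over unitaries fixing the direction of $m$. By convexity, this does not increase $F_D$. The result has an eigenvalue $p\ge\|m\|^2$ along $m$, and its other eigenvalues are equal. By (B2), its value of $F_D$ is $F(p)+o(1)$.

### 2. An auxiliary Gaussian observation

Take a Poisson number of shots with mean $sd$. Also observe $G_h=h\sqrt d\,\psi+B_h$, where $B$ is standard complex Brownian motion in $\mathbb C^D$. Define

$$L(s,h)=\mathbb E_{\psi'\sim\mu_+}\Big[\ell_{\psi'}\,e^{2\sqrt d\,\mathrm{Re}\langle\psi'|G_h\rangle-hd}\Big],\qquad \Phi(s,h)=\frac1d\,\mathbb E\log L(s,h).$$

Let $m$ and $\rho$ be the posterior means of $\psi$ and $|\psi\rangle\langle\psi|$, and put $Q=\mathbb E\|m\|^2$. With $\tilde B$ the innovation Brownian motion, Itô's formula gives

$$\mathrm d\log L=d\,\|m\|^2\,\mathrm dh+2\sqrt d\,\mathrm{Re}\langle m|\mathrm d\tilde B\rangle,\tag{B4}$$

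and $\mathrm dm=2\sqrt d\,\mathbb E_{\rm post}[(\psi-m)\,\mathrm{Re}\langle\psi-m|\mathrm d\tilde B\rangle]$. Consequently

$$\partial_s\Phi=\mathbb EF_D(\rho),\qquad\partial_h\Phi=Q,\qquad\partial_hQ\ge d\,\mathbb E\|\rho-mm^\dagger\|_F^2.\tag{B5}$$

For bounded $s,h$, the Poisson and Gaussian Poincaré inequalities give $\mathrm{Var}\log L=\mathcal O(d)$. Here the change from adding one shot has bounded second moment, and $\log L$ is $\mathcal O(\sqrt d)$-Lipschitz in the Gaussian noise. Also $\Lambda(\lfloor\alpha d\rfloor)/d=\Phi(\alpha,0)+o(1)$, because $\Lambda$ has bounded increments.

We first show that

$$\Phi(0,h)\to\Psi(h):=\max_{0\le q<1}[hq^2+2q+2\log(1-q)].\tag{B6}$$

Explicitly, $\Psi=0$ for $h\le1$, and $\Psi=h-h^{-1}-2\log h$ for $h\ge1$.

As a $d\times d$ matrix, $G_h/\sqrt{hd}$ is $x\,ab^T$ plus complex Gaussian noise of entry variance $1/d$, where $x=\sqrt h$. For $x>1$ its operator norm converges to $x+1/x$ [15]. This norm is convex in $x$. Its derivative is $\mathrm{Re}\langle\hat\psi|\psi\rangle$, where $\hat\psi=\hat a\otimes\hat b$ is formed from the top singular vectors. Thus $\mathrm{Re}\langle\hat\psi|\psi\rangle\to1-1/h$. By Cauchy–Schwarz,

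$$\liminf Q(0,h)\ge(1-1/h)_+^2=\Psi'(h).\tag{B7}$$

Integration gives the lower bound in (B6).

For the upper bound, fix $H>1$. The mutual information between $\psi$ and $G_H$ is $d(H-\Phi(0,H))$. Put $t_A=t(\hat a,a)$ and $t_B=t(\hat b,b)$. If $\psi$ were independent of $G_H$, we would have $\mathbb E[(1-t_A)(1-t_B)]^{-(d-2)}=(d-1)^2$. The variational formula for relative entropy, together with $(1-t_A)(1-t_B)\le(1-\sqrt{t_At_B})^2$, gives

$$d\,(H-\Phi(0,H))\ge-2(d-2)\log\mathbb E\big(1-|\langle\hat\psi|\psi\rangle|\big)-2\log d.$$

Hence $\limsup\Phi(0,H)\le\Psi(H)+1/H$. Integrating (B7) from $h$ to $H$ gives $\limsup\Phi(0,h)\le\Psi(h)+1/H$. Letting $H\to\infty$ proves (B6). The convergence is locally uniform because $0\le Q\le1$.

### 3. Proof of Theorem 2

Let $F^*(r)=\max_{0\le Q\le1}[rQ-F(Q)]$ for $r\ge0$. Its derivative is Lipschitz, vanishes at $0$, and equals $1$ for $r\ge1$. Exchanging maxima gives

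$$\Lambda_\infty(\alpha)=\max_{r\ge0}[\Psi(\alpha r)-\alpha F^*(r)].$$

*Lower bound.* Equations (B3) and (B5), with Jensen's inequality, give

$$\frac{\mathrm d}{\mathrm ds}\Phi(s,(\alpha-s)r)\ge F(Q)-rQ-o(1)\ge-F^*(r)-o(1).$$

Integrating and optimizing $r$ yields $\liminf\Phi(\alpha,0)\ge\Lambda_\infty(\alpha)$.

*Upper bound.* Fix $\alpha'>\alpha$ and $\eta>0$. The function $T(s,h)=(\alpha'-s)F^*(h/(\alpha'-s))$ satisfies $\partial_sT=F(\partial_hT)$. Maximize $\Phi-T-\eta s$ over $0\le s\le\alpha$ and $h\ge0$. Since $Q\le1$, there is a maximizer with $h\le\alpha'$.

Suppose it has $s>0$. At this point $Q=\partial_hT$. This also holds if $h=0$, where $0\le Q\le\partial_hT=0$. Therefore

$$\partial_s\Phi\ge F(Q)+\eta,\qquad \Phi(s,h+x)-\Phi(s,h)-xQ\le Cx^2\quad(x\ge0).\tag{B8}$$

The second inequality and (B5) give $\mathbb E\|\rho-mm^\dagger\|_F^2=\mathcal O(1/d)$. Since $m_h$ is a martingale, the same inequality also gives

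$$\int_0^x\mathbb E\|m_{h+z}-m_h\|^2\,\mathrm dz\le Cx^2.$$

By (B4), the quotient $[\log L(s,h+x)-\log L(s,h)]/(xd)$ is then within $\mathcal O(\sqrt x+(xd)^{-1/2})$ of $\|m_h\|^2$ in $L^1$. Its standard deviation is $\mathcal O(1/(x\sqrt d))$. Taking $x=d^{-1/3}$ shows that $\mathbb E\big|\|m_h\|^2-Q\big|\to0$. Now (B2) gives $\partial_s\Phi=F(Q)+o(1)$, contradicting (B8).

For large $d$ the maximizer therefore has $s=0$. Thus $\limsup\Phi(\alpha,0)\le\Lambda_\infty(\alpha')+\eta\alpha$. Letting $\eta\to0$ and $\alpha'\to\alpha$ proves the limit formula. By the definition of $\alpha_c$, this limit vanishes exactly when $\alpha\le\alpha_c$.

*Testing.* Relative entropy to a product measure is superadditive, so

$$\Lambda(S)\ge cS\qquad\text{for }S\ge(\alpha_c+\varepsilon)d.\tag{B9}$$

Keep at most $D/2$ shots. Equations (A1) and (A6) give $\|L_-\|_{L^2(u)}^2\le2$. For any fixed probability density $M$, Cauchy–Schwarz and Markov's inequality show that an entangled record satisfies

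$$\Pr(M(v)\ge e^x)\le\sqrt{2e^{-x}},\tag{B10}$$

whatever $W$ is. By (B1), (B9) and (B10), the test $\log L_+\ge\Lambda(S)/2$ has vanishing error above the threshold. Below it, Lemma 2 and Eq. (C1) in the next appendix give $\|L_+-L_-\|_{L^1(u)}=\mathcal O(1/d)$. Their proofs use only the limit formula and (B1) from this appendix. ∎

## Appendix C: Lower bound below the first threshold

Assume $S\le(\alpha_c-\varepsilon)d$.

### 1. Reduction to bounded degree

Write $\ell_\psi=\prod_s(1+\xi_s)$ with $\xi_s=Dt(v_s,\psi)-1$. Keep only products of at most $K=17$ factors $\xi_s$, and average over $\mu_y$. Call the result $L_y^K$. It is an orthogonal projection of $L_y$ in $L^2(u)$, and the analogue of (A1) is

$$\kappa_K=\sum_{j\le K}\binom Sj\tau^j.$$

**Lemma 2.** *For $y\in\{+,-,0\}$, $\|L_y-L_y^K\|_{L^1(u)}=\mathcal O(d^{-9})$.*

*Proof.* We have $|\kappa_0-\kappa_K|\le(S|\tau|)^{18}e^{S|\tau|}$ and $|\tau|\le t+1/D$. For $y=-,0$, Cauchy–Schwarz and (A6) give $\|L_y-L_y^K\|_2^2=\mathbb E(\kappa_0-\kappa_K)=\mathcal O(d^{-18})$.

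For $y=+$, independent vectors have $t=t_At_B$. Set $\delta=(2\alpha_c)^{-2}$. On $\{t\le\delta\}$ we have $2St\le d(t_A+t_B)/2$, so $\mathbb E[e^{2St};t\le\delta]\le4$. Also $\Pr(t>\delta)\le e^{-cd}$, while $\kappa_K$ is bounded by a polynomial in $d$. Hence

$$\mathbb E[\kappa_0;t\le\delta]=\|L_+^K\|_2^2+\mathcal O(d^{-18}).$$

It remains to remove large overlaps. Generate a record from $\psi\sim\mu_+$ and draw $\psi'$ from its posterior. We claim that $\Pr(t(\psi,\psi')>\delta)\le e^{-cd}$.

Take $\lfloor\varepsilon d/2\rfloor$ further shots. Let $\mathcal B$ be the event that their average of $Dt(v_s,\psi')$ exceeds $1+\delta/2$. By Chebyshev's inequality, $\Pr(\mathcal B)\ge\frac12\Pr(t(\psi,\psi')>\delta)$. If all shots were uniform, with $\psi'$ drawn by the same rule, Bernstein's inequality would bound the probability of $\mathcal B$ by $e^{-c_1d}$. The enlarged record has $\Lambda=o(d)$. By (B1), its likelihood exceeds $e^{c_1d/2}$ with exponentially small probability. Changing measure on the complementary event proves the claim.

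Put $L_>(\psi,v)=\mathbb E_{\psi'\sim\mu_+}[\ell_{\psi'}(v);\,t(\psi,\psi')>\delta]$. This is $L_+$ times the posterior probability of $t>\delta$. The claim, Markov's inequality and (B1) give $c_2>0$ such that $L_>\le e^{-c_2d}$ with probability at least $1-e^{-cd}$. Define

$$\tilde L=\mathbb E_{\psi\sim\mu_+}\big[\ell_\psi;\,L_>\le e^{-c_2d}\big].$$

Then $\|L_+-\tilde L\|_1\le e^{-cd}$ and $\|\tilde L\|_2^2\le\mathbb E[\kappa_0;t\le\delta]+e^{-c_2d}$. Since $\|L_+^K\|_\infty$ is polynomially bounded,

$$\|\tilde L-L_+^K\|_2^2=\|\tilde L\|_2^2-\|L_+^K\|_2^2+2\langle L_+-\tilde L,L_+^K\rangle=\mathcal O(d^{-18}).\qquad∎$$

Set $w_y=L_y^K-L_0^K$ and $J=S^2/D^2$. Every power of $\tau$ is a positive semidefinite kernel. Thus (A5) gives $\kappa_K=\sum_{k\le K}a_kP_k$ with $0\le a_k=\mathcal O(S^k)$. The first moments of $\mu_y$ and $\mu_0$ agree, so $w_y$ has components only of types $\mathcal H_2,\dots,\mathcal H_K$. By (A6),

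$$\|w_y\|_{L^2(u)}^2=\sum_{k=2}^Ka_k\,\mathbb E_{\psi,\psi'\sim\mu_y}P_k(t)=\mathcal O(J).\tag{C1}$$

The permanent of a Gram matrix of unit vectors is at least one [16]. Therefore

$$Z=\frac{D^S}{(D)_S}\,\mathrm{Per}\big(\langle v_s|v_{s'}\rangle\big)\ge e^{-S^2/2D}\ge c.$$

The vector $\zeta=(w_+/Z,\,w_-/Z)\in L^2(\nu)\oplus L^2(\nu)$ thus has $\|\zeta\|^2=\mathcal O(J)$. It has the same representation types and is invariant under local unitaries.

### 2. Averaging over the unknown frame

Draw $W$ from Haar measure and fix the test label. Absorbing a local unitary into $W$, we may write the test vector as $W\varphi_0$, where $\varphi_0$ is the reference vector of that class. Given the test vector, $W$ is uniform on a coset of the stabilizer $\mathcal G\cong U(D-1)$ of $\varphi_0$.

For $N\le d^8$, Lemma 2 lets us replace each $L_y$ by $Z+w_y$, with total $L^1$ error $o(1)$. Average the resulting signed density over the coset, and divide by the density of $\nu^{\otimes2N}$. This ratio has mean one. If $R$ denotes the rotation action on records, its second moment is

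$$\mathbb E_{V\in\mathcal G}\prod_{y=\pm}\big(1+\langle\zeta_y,R(V)\zeta_y\rangle\big)^N\le\mathbb E_{\mathcal G}e^{Nf},\qquad f(V)=\langle\zeta,R(V)\zeta\rangle.\tag{C2}$$

We establish three bounds on $f$. Gradients refer to the Frobenius metric on $\mathcal G$.

*Mean.* The mean of $f$ is the squared norm of the $\mathcal G$-invariant part of $\zeta$. By (A2) and (A6),

$$\mathbb Ef\le C\sum_y\sum_{k=2}^Ka_k\big(\mathbb E_{\psi\sim\mu_y}P_k(t(\psi,\varphi_0))\big)^2=\mathcal O(J/D^2).\tag{C3}$$

*Smoothness.* Let $R'$ be the Lie algebra action. The form $X\mapsto\|R'(X)\zeta\|^2$ on $\mathfrak u(D)$ vanishes on local generators and is invariant under local conjugation. The complement of the local generators is irreducible, of dimension $(D-1)^2$, so the form is scalar there. Its trace is $\mathcal O(DJ)$, because the Casimir eigenvalue on $\mathcal H_k$ is $2k(k+D-1)$. Hence

$$\|R'(X)\zeta\|^2\le C(J/D)\|X\|_F^2.\tag{C4}$$

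Mixed left and right derivatives of $f$ have the form $-\langle R'(X)\zeta,R(V)R'(X')\zeta\rangle$. It follows that $|\nabla f|$ is $\mathcal O(J/D)$-Lipschitz.

*Average gradient.* Under $\mathcal G$, split $\zeta$ into components $\zeta_{pq}$ of highest weight $(p,0,\dots,0,-q)$, with $p,q\le K$. The corresponding representations have dimension $\Theta(D^{p+q})$ and Casimir eigenvalue $p(p+D-2)+q(q+D-2)$.

The components with $p+q=1$ vanish, since the local unitaries fixing $\varphi_0$ have no common nonzero fixed vector in $\varphi_0^\perp$. The difference of the $U(D)$ and $\mathcal G$ Casimir operators is a sum of $2D-1$ terms $R'(X)^\dagger R'(X)$. By (C4), its quadratic form at $\zeta$ is $\mathcal O(J)$. On components with $p+q\le3$, this difference is at least $4(D+1)-3(D+1)$. These components therefore have total squared norm $\mathcal O(J/D)$. Schur orthogonality gives

$$\mathbb E|\nabla f|^2\le CD\sum_{p+q\ge2}\frac{\|\zeta_{pq}\|^4}{D^{p+q}}=\mathcal O(J^2/D^3).\tag{C5}$$

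Haar measure on $\mathcal G$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le2b\,\mathbb E|\nabla g|^2$ with $b=\mathcal O(1/D)$ [17]. We use two of its consequences [18]. First, $\mathbb Ee^{g-\mathbb Eg}\le\mathbb Ee^{b|\nabla g|^2}$. Second, a centred $l$-Lipschitz function is sub-Gaussian with variance proxy $bl^2$.

Apply the first to $Nf$ and the second to $|\nabla f|$. When $x=NJ/D^2$ is sufficiently small, Eqs. (C3)–(C5) yield

$$\mathbb Ee^{Nf}\le e^{N\mathbb Ef+2bN^2\mathbb E|\nabla f|^2}\;\mathbb Ee^{2bN^2(|\nabla f|-\mathbb E|\nabla f|)^2}\le e^{Cx}.$$

For either test label, the learner's input is therefore within $\mathcal O(\sqrt x)+o(1)$ in total variation of one reference law: a uniform test vector and independent records from $\nu$. Since $x=NS^2/d^8$, we conclude that $N_{\rm ex}\ge cd^8/S^2$. ∎

## Appendix D: Lower bound below the second threshold

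We prove Theorem 3. Put $\sigma=S/D\le1-\varepsilon$ and $x=NS/D^2\le1$.

### 1. Domination by an exponential kernel

Call a record type 1 if $Z\ge1/2$, and type 2 if $D^{-3}\le Z<1/2$. By invariance, the distribution of the type does not depend on the measured vector. Since $\nu(Z<z)\le z$, type 1 has probability at least $1/2$.

Let $q$ be the probability of type 2. With $a=S/(D+1)$, Chebyshev's inequality and $\kappa_0\le e^{S\tau}$ give

$$q\le2\,\mathrm{Var}_uZ\le2\Big(\frac{e^{-a}}{1-a}-1\Big)=\mathcal O(\sigma^2).$$

If $q<D^{-3}$, discard type 2. With probability $1-\mathcal O(1/D)$, every training record has a retained type. For each retained type $j$ define

$$\kappa_j(t)=\frac{\mathbb E_u[\ell_\psi\ell_{\psi'}/Z;\ \text{type }j]}{\nu(\text{type }j)}.$$

**Lemma 3.** *With $\theta_1=C\sigma$ and $\theta_2=C\log(2/q)$, we have $\hat\kappa_j(k)\le\hat\gamma_{\theta_j}(k)$ for every $k$.*

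*Proof.* At $k=0$ both sides equal one. Choose $C$ large enough that $\beta_j=D\theta_j/(1+\theta_j)\ge(1+\varepsilon/2)S$.

The kernel $D^6\kappa_0-\kappa_j$ is positive semidefinite. For $k>\log^2D$, Eqs. (A3) and (A5) therefore give

$$\hat\kappa_j(k)\le D^6(S/\beta_j)^km_{\theta_j}\hat\gamma_{\theta_j}(k)\le\hat\gamma_{\theta_j}(k).$$

Now let $1\le k\le\log^2D$. For type 1 we have $\hat\kappa_1\le4\hat\kappa_0$, so (A4) and (A5) suffice.

For type 2, draw a record from $\nu$, and draw two independent vectors from its posterior under the prior $\mu_0$. Let $\langle\cdot\rangle$ average over this pair. Conditional on type 2, their overlap has density $\kappa_2$ relative to the law defining $\mathbb E_0$. Since $\mathbb E_\nu Z^{-1}=1$, Jensen and Cauchy–Schwarz give

$$\mathbb E_\nu\langle e^{\varepsilon Dt/4}\rangle\le\big(\mathbb E_\nu Z\langle e^{\varepsilon Dt/2}\rangle\big)^{1/2}=\big(\mathbb E_0\kappa_0e^{\varepsilon Dt/2}\big)^{1/2}\le\sqrt{2/\varepsilon}.$$

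Conditioning on type 2 increases this bound by at most a factor $1/q$. Another use of Jensen's inequality yields

$$\mathbb E_0[\kappa_2t^k]\le k!\,\big(C'\log(2/q)/D\big)^k.$$

By (A3), $t^k$ is a nonnegative combination of $P_0,\dots,P_k$. The coefficient of $P_k$ is $(D-1)_k/(D+k-1)_k\ge1/2$. All coefficients of $\kappa_2$ are nonnegative, so $\hat\kappa_2(k)\le2\,\mathbb E_0[\kappa_2t^k]$. Equation (A4) completes the proof. ∎

From now on, $\theta_i$ and $\beta_i$ denote the parameters of record $i$. Set them to zero for records of no retained type. They are independent of each other and of the states. The bound on $q$ gives $\mathbb E\theta_i+\mathbb E\theta_i^2=\mathcal O(\sigma)$.

### 2. The second moment

Fix the test label. Condition on the types, the unrotated training vectors $\psi_i$, and the unrotated test vector $\varphi_0$. As reference law, take a uniform test projector and independent records from $\nu$, conditioned on their types.

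Given the test projector, $W$ is uniform on a coset of $U(1)\times U(D-1)$. The likelihood ratio therefore has second moment

$$\mathcal M=\mathbb E_V\prod_i\kappa_{j_i}\big(t(\psi_i,V\psi_i)\big)\le\mathbb E_V\prod_i\gamma_{\theta_i}\big(t(\psi_i,V\psi_i)\big),$$

where $V$ is Haar-random in this subgroup and $j_i$ is the type of record $i$. To obtain the inequality, expand in the $P_k$ and use Lemma 3. Every product $\prod_iP_{k_i}(t(\psi_i,V\psi_i))$ is a positive definite function of $V$, so its Haar average is nonnegative.

Write $e^{\beta|z|^2}=\mathbb E_\xi e^{2\sqrt\beta\,\mathrm{Re}\,\bar\xi z}$ with $\xi$ standard complex Gaussian. Apply Lemma 1 to each block of $V$, and then integrate over the Gaussians. With $B=\mathrm{diag}(\beta_i)$, this gives

$$\mathcal M\le\det\big(\mathbb 1-B^{1/2}\Gamma B^{1/2}\big)^{-1}\prod_im_{\theta_i}^{-1},\qquad
\Gamma_{ij}=s_is_j+\frac{|\langle\psi_i^\perp|\psi_j^\perp\rangle|^2}{D-1},$$

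provided the matrix in the determinant is positive definite. Here $s_i=t(\psi_i,\varphi_0)$, and $\psi_i^\perp$ is the projection of $\psi_i$ onto $\varphi_0^\perp$.

Set $A_{ij}=\sqrt{\theta_i\theta_j}\,(D\Gamma_{ij}-\delta_{ij})$. The determinant equals $\det(\mathbb 1-A)\prod_i(1+\theta_i)^{-1}$. If $\|A\|_F\le1/2$, positivity holds and (A4) gives

$$\log\mathcal M\le\frac1D\sum_i\theta_i^2+\mathrm{Tr}A+\|A\|_F^2.\tag{D1}$$

The diagonal satisfies $\Gamma_{ii}-1/D=D(s_i-1/D)^2/(D-1)$. Put $X=D\sum_i\theta_i(s_i^2+D^{-2})$. Then

$$0\le\mathrm{Tr}A\le CX,\qquad\|A\|_F^2\le CX^2+C\sum_{i\ne j}\theta_i\theta_j\,t(\psi_i,\psi_j)^2.$$

The hypothesis gives $\mathbb EX=\mathcal O(x)$, and the last sum has mean $\mathcal O(x^2)$. The first term in (D1) has mean $\mathcal O(x)$. By Markov's inequality, for small $x$ we have $\mathcal M\le1+\mathcal O(\sqrt x)$ except with probability $\mathcal O(\sqrt x+1/D)$.

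For either test label, the learner's input is thus within $\mathcal O(x^{1/4}+1/D)$ of the reference law in total variation. After $\varphi_0$ is averaged out, that law does not depend on the label. This proves Theorem 3 and the middle lower bound of Theorem 1. ∎

## Appendix E: Learners attaining the bounds

All three learners use only the separable training examples.

### 1. Few shots

Let $\varphi$ be known. For a training vector $\psi$, the variables $X_s=(D+1)t(v_s,\varphi)-1$ are independent, with mean $t=t(\psi,\varphi)$ and bounded variance. Hence

$$\frac1{S(S-1)}\sum_{s\ne s'}X_sX_{s'}$$

has mean $t^2$ and variance $\mathcal O(t^2/S+1/S^2)$ given $\psi$.

Averaging over $\psi$, its mean is $4/[d^2(d+1)^2]$ if $\varphi$ is separable, and $2/[d^3(d+1)]$ if $\varphi$ is maximally entangled [1]. By (A6), its total variance is $\mathcal O((S^{-1}+D^{-2})^2)$. Average over the examples and threshold at the midpoint. Chebyshev's inequality gives Eq. (1), which is $\mathcal O(d^8/S^2)$ in the first range.

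### 2. The middle range

Keep at most $D/2$ shots per record, and fix $c_3>0$ with $\Lambda(S)\ge c_3S$ as in (B9). We use the predictive-mixture argument of Ref. [19].

The relative entropy between single shots from $\psi$ and $\psi'$ is exactly $1-t(\psi,\psi')$. To check this, let $z=\langle g|\psi\rangle$ and $z'=\langle g|\psi'\rangle$ for a standard complex Gaussian $g$. The relative entropy is $\mathbb E|z|^2\log|z/z'|^2$. Since $\mathbb E[|z|^2\mid z']=t|z'|^2+1-t$, it equals $(1-t)\,\mathbb E[(|z|^2-1)\log|z|^2]=1-t$.

Let $P_W$ be the density of a separable record in frame $W$. By convexity, $\mathrm{KL}(P_W\|P_{W'})\le S\eta^2$ whenever $\|W-W'\|\le\eta$. Put the uniform prior on an operator-norm $\eta$-net of $U(D)$ with at most $(3/\eta)^{2D^2}$ elements. Let $M_i$ be the predictive density after $i$ records. The chain rule gives

$$\sum_{i=0}^{N-1}\mathbb E\,\mathrm{KL}(P_W\|M_i)\le2D^2\log(3/\eta)+NS\eta^2.$$

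Take $N\ge2D^2\log(3/\eta)/(\eta^2S)$ and choose $i$ uniformly. Label the test record separable when $\log M_i\ge c_3S/2$.

For a separable test record, $X=\log(P_W/M_i)$ has mean at most $2\eta^2S$. Its negative part has mean at most one, because $\Pr(X<-z)\le e^{-z}$. Thus

$$\Pr(X>c_3S/4)\le8\eta^2/c_3+o(1).$$

By (B1), $\log P_W\ge3c_3S/4$ with probability tending to one. A small constant $\eta$ therefore makes the error on this class small. On the entangled class the error tends to zero by (B10). Hence $N_{\rm sh}=\mathcal O(d^4/S)$.

### 3. Many shots

Keep $S=\lceil(1+\varepsilon)D\rceil$ shots and put $\omega=1/(1+\varepsilon)$. Multiply each observed vector by a uniform phase and by the square root of an independent $\mathrm{Gamma}(D+1)$ variable. Let $\hat\psi$ be the top left singular vector of the resulting $D\times S$ matrix $Y$. This construction is covariant, so we may take $W=\mathbb 1$.

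In a basis beginning with $\psi$, the first row $y$ of $Y$ has $\|y\|^2/S\to2$. The other rows form an independent standard complex Gaussian matrix $Y'$, with $\|Y'\|^2/S\to(1+\sqrt\omega)^2$. The law of $\|Y\|$ given $y$ depends only on $\|y\|$. Up to $o(\sqrt S)$, it is therefore the law of the norm of a Gaussian matrix with column covariance $\mathrm{diag}(2,1,\dots,1)$. For that matrix and $\omega<1$, the squared norm divided by $S$ tends to $2(1+\omega)$ [9].

Since $2(1+\omega)>(1+\sqrt\omega)^2$ and

$$\|Y\|\le|\langle\hat\psi|\psi\rangle|\,\|y\|+\|Y'\|,$$

there is $r_0=r_0(\varepsilon)>0$ such that $r=t(\hat\psi,\psi)\ge r_0$ with probability tending to one. By covariance, $\hat\psi=\sqrt r\,\psi+\sqrt{1-r}\,\chi$ up to a phase, with $\chi$ uniform in $\psi^\perp$.

Form $\hat\varphi$ in the same way from the test record, and average $P_2(t(\hat\psi_i,\hat\varphi))$ over the training examples. Let $p(x)$ be the purity of a reduced state of $x$. We have

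$$\mathbb E_{\psi\sim\mu_+}t(\psi,x)^2=\frac{2(1+p(x))}{d^2(d+1)^2},\qquad P_2(t)=\frac{(D+1)(D+2)t^2-4(D+1)t+2}{D(D-1)}.$$

By (A2), the statistic has mean $b\,(2p(\hat\varphi)+o(1))/D^2$ given $\hat\varphi$, where $b=\mathbb EP_2(r)\ge r_0^2/2$. By (A6), its conditional variance is $\mathcal O(D^{-4}/N)$.

If $\varphi$ is separable, then $p(\hat\varphi)\ge r_0^2$ with probability tending to one. If $\varphi$ is maximally entangled, then $p(\hat\varphi)\to0$ in probability. Indeed, $p^{1/4}$ is the Schatten 4-norm, and it tends to zero for both $\varphi$ and a uniform unit vector in $\varphi^\perp$. Thresholding at $br_0^2/D^2$ therefore succeeds with $N=\mathcal O(1)$.

Finally, $N=0$ cannot succeed, because under Haar-random $W$ the test state is uniform for both labels. This completes the proof of Theorem 1. ∎
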